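\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\ph{\varphi}
\def\dd{\delta}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\ov{\bar v}
\def\sub{\partial}
\def\cB{\mathcal{B}}
\def\cJ{\mathcal{J}}
\def\h{\hfill$\triangle$\medskip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\claim}[2]{\smallskip{\bf Claim~#1:} {\em #2}\\[0.5ex]}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
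\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf RECOGNIZING PIECEWISE LINEAR FUNCTIONS\\ BY THEIR GENERALIZED HESSIANS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Mordukhovich and Sarabi calculated the generalized Hessians of convex piecewise linear functions. We ask whether piecewise linearity can, conversely, be read off from generalized Hessians, and we prove that it can. A finite convex function on $\R^n$ is piecewise linear on bounded sets if and only if the form $\la u,w\ra$ vanishes on every $n$-dimensional subspace contained in the graph of any of its generalized Hessians. A local version holds for all continuously prox-regular functions, with no finiteness, definability, or composite structure assumed. We also characterize the case where a single generalized Hessian has the piecewise linear form, and show that this alone forces twice epi-differentiability. Graphical derivatives and precoderivatives admit no such converse. Nor can prox-regularity be omitted, since the generalized Hessian of a nonaffine Lipschitz function may vanish identically.}

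\section{Introduction}

Convex piecewise linear (CPWL) functions, i.e., proper functions with polyhedral convex epigraphs, are the basic models of nonsmoothness in variational analysis \cite{m06,rw}. Their {\em second-order subdifferentials}, or generalized Hessians, in the sense of \cite{m92} are completely known. Indicator functions of polyhedra were treated by Dontchev and Rockafellar \cite{dr} and by Henrion, Mordukhovich, and Nam \cite{hmn}. Mordukhovich and Sarabi \cite{ms} calculated $\sub^2\ph$ for every CPWL function $\ph$ in terms of its data. These formulas enter second-order chain rules and stability criteria; see \cite{hjs,mr,ms2}.

All these results go from the function to its Hessian. Classical calculus also goes back: a smooth function with zero Hessian is affine. We study the corresponding nonsmooth question. {\em If every generalized Hessian of a function has the form found in {\rm\cite{ms}}, with data that may change from point to point, must the function be locally piecewise linear?} The difficulty is that the conclusion is a finiteness statement. One has to exclude infinitely many pieces accumulating at a point, as well as functions whose subdifferential graph has no curvature almost everywhere and yet contains no segment.

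Our {\em main result} (Theorem~\ref{main}) answers the question affirmatively, under a weaker hypothesis that does not mention polyhedra. Call an $n$-dimensional linear subspace of $\gph\sub^2\ph(x,v)$ a {\em sheet}, and call it {\em flat} if $\la u,w\ra=0$ for all its elements $(u,w)$. For a $\mathcal{C}^2$ function the only sheet is the graph of the Hessian, and it is flat exactly when the Hessian is zero. For convex, and more generally for continuously prox-regular, functions we prove that
\[
\mbox{\em all sheets are flat}\quad\Longleftrightarrow\quad\mbox{\em $\gph\sub\ph$ is locally the subdifferential graph of a CPWL function.}
\]
Our second result (Theorem~\ref{point}) describes when $\sub^2\ph(\ox,\ov)$, at {\em one} point, is the generalized Hessian of a CPWL function. In that case $\ph$ is twice epi-differentiable at $\ox$ for $\ov$, and the generalized Hessian determines the second subderivative.

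Let us compare this with earlier work. Local polyhedrality has first-order characterizations due to Klee \cite{klee} and Durier \cite{dur}. Second-order constructions have been used to characterize convexity \cite{clmn,phat}, but we know of no such characterization of piecewise linearity. The closest converse results concern the case where $\gph\sub^2\ph(\ox,\ov)$ is a {\em single subspace}, which amounts to strict proto-differentiability of $\sub\ph$; see Rockafellar \cite{r85} and Gfrerer \cite{gf}. Theorem~\ref{point} passes from subspaces to arbitrary polyhedral critical cones. The derivative-coderivative inclusion of Rockafellar and Zagrodny \cite{rz} takes twice epi-differentiability as a hypothesis, whereas here it is a conclusion.

The proofs borrow from the theory of differential inclusions. Flatness makes the Jacobian of the proximal mapping $P$ an orthogonal projection almost everywhere. Thus $2P-I$ is the gradient of a function with orthogonal Hessian, a class studied by Dacorogna, Marcellini, and Paolini \cite{dmp}. This condition alone allows very irregular solutions. The generalized Hessian supplies one more piece of information: it forbids two parallel kinks of opposite orientation. We exploit this with three standard devices, namely the harmonic function proof of Liouville's theorem, null Lagrangians (see \cite{mu} for both), and dimension reduction in the manner of Federer.

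Section~\ref{tools} expresses generalized Hessians through proximal mappings, and Section~\ref{pl} finds the sheets in the CPWL case. Section~\ref{reg} contains the regularity lemmas, from which the main theorem is derived in Section~\ref{char}. Section~\ref{single} treats a single point, and Section~\ref{ex} gives counterexamples.

We write $|\cdot|$ for the Euclidean and Frobenius norms, $B_r(z)$ for an open ball, and $B_r:=B_r(0)$. For a closed convex cone $K$, the symbols $K^*$, $\lin K$, $N_K$, and $\Pi_K$ denote its polar, lineality space, normal cone mapping, and metric projection; $\dd_K$ is its indicator function. A {\em projector} is a matrix of orthogonal projection.

\section{Generalized Hessians in Proximal Coordinates}\label{tools}

We follow \cite{m06,rw}. The {\em prenormal cone} $\widehat N(z;\Omega)$ is the polar of the contingent cone to $\Omega$ at $z$. The {\em normal cone} $N(z;\Omega)$ consists of the limits of prenormals at points of $\Omega$ tending to $z$. For a lower semicontinuous (l.s.c.) function $\ph\colon\R^n\to(-\infty,\infty]$, we write $v\in\sub\ph(x)$ if $(v,-1)\in N((x,\ph(x));\epi\ph)$; prenormals give the {\em regular} subgradients in the same way. The {\em generalized Hessian} is defined by
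\[
\gph\sub^2\ph(x,v):=\big\{(u,w)\;\big|\;(w,-u)\in N((x,v);\gph\sub\ph)\big\}.
\]

If $g$ is locally Lipschitz, then $\sub g$ is locally bounded and has closed graph. The set $\sub g(z)$ contains all limits of gradients at $z$, and it lies in the convex hull of those limits taken outside any given null set \cite[Theorem~9.61]{rw}. If $g_k\to g$ locally uniformly, then every regular subgradient of $g$ at $z$ is a cluster point of regular subgradients of $g_k$ at points $z_k\to z$ \cite[Corollary~8.47]{rw}.

An l.s.c.\ function $\ph$ is {\em continuously prox-regular} at $(\ox,\ov)\in\gph\sub\ph$ if, for some $r\ge0$,
\[
\ph(x')\ge\ph(x)+\la v,x'-x\ra-r|x'-x|^2
\]
whenever $x'$ is near $\ox$ and $(x,v)\in\gph\sub\ph$ is near $(\ox,\ov)$. This covers all proper l.s.c.\ convex functions. The properties studied below are unaffected by translating $x$, adding a linear function, and multiplying $\ph$ by a positive constant. By the theorem of Poliquin and Rockafellar (\cite{pr}; see \cite[Proposition~13.37]{rw}), after these operations we may assume that $(\ox,\ov)=(0,0)$ and that near the origin
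\begin{equation}\label{chart}
\gph\sub\ph=\big\{(P(z),z-P(z))\;\big|\;z\mbox{ near }0\big\},
\end{equation}
where the proximal mapping $P$ is a Lipschitz gradient mapping with $P(0)=0$. We call $P$ a {\em proximal chart}. The parametrization (\ref{chart}) is bi-Lipschitz. Hence $p$ is a regular subgradient of $\la y,P\ra$ at $z$ exactly when $(p-y,p)$ is a prenormal to $\gph\sub\ph$ at the corresponding point. Passing to limits gives
\begin{equation}\label{scal}
p\in\sub\la y,P\ra(z)\iff(-p,p-y)\in\gph\sub^2\ph\big(P(z),z-P(z)\big).
\end{equation}

\section{Piecewise Linear Functions and Their Sheets}\label{pl}

Let $K$ be a polyhedral convex cone. For a face $F$ of $K$ put $F^\diamond:=K^*\cap F^\perp$. Recall that $\spn F^\diamond=F^\perp$ and that $K\cap b^\perp=F$ for $b\in\ri F^\diamond$. The $n$-dimensional cones $F+F^\diamond$ cover $\R^n$, and $\Pi_K$ agrees with $\Pi_{\spn F}$ exactly on $F+F^\diamond$. By \cite{dr}, the mapping $H_K:=\sub^2\dd_K(0,0)$ is given by
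\begin{equation}\label{HK}
\gph H_K=\bigcup\big\{(-D)\times D^*\;\big|\;D=F_1-F_2,\ F_2\subset F_1\mbox{ faces of }K\big\}.
\end{equation}
If $\theta$ is CPWL, then $\gph\sub\theta$ coincides near any of its points $(x,v)$ with $(x,v)+\gph N_K$, where $K=N(v;\sub\theta(x))$. This is the reduction lemma; see \cite{dr,hjs}. Thus the generalized Hessians calculated in \cite[Theorem~5.1]{ms} are precisely the mappings $H_K$. We say that they are of {\em CPWL type}.

\begin{Definition}{\bf(sheets).} A {\sc sheet} of $H\colon\R^n\rightrightarrows\R^n$ is an $n$-dimensional linear subspace $\Lambda\subset\gph H$. It is {\sc flat} if $\la u,w\ra=0$ for all $(u,w)\in\Lambda$. It is {\sc free} if $\gph H$ coincides with $\Lambda$ near some point of $\Lambda$.
\end{Definition}

For a symmetric matrix $J$ put $\Lambda_J:=\{(Jy,y-Jy)\,|\;y\in\R^n\}$. This subspace is flat if and only if $J$ is a projector. By (\ref{scal}),
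\begin{equation}\label{sheet}
\Lambda_J\mbox{ is a sheet of }\sub^2\ph\big(P(z),z-P(z)\big)\iff Jy\in\sub\la y,P\ra(z)\ \mbox{ for all }y.
\end{equation}

\begin{Proposition}{\bf(sheets in the CPWL case).}\label{sheets} Every sheet of $H_K$ equals $\spn F\times F^\perp$ for some face $F$ of $K$, and it is flat and free. Moreover,
\begin{equation}\label{inv}
K=\big\{u\in\dom H_K\;\big|\;H_K(u)\subset u^\perp\big\}.
\end{equation}
\end{Proposition}
{\bf Proof.} Let $(u,w)$ lie in the piece of (\ref{HK}) given by $F_2\subset F_1$. Then $\la u,w\ra\ge0$, $u\in\spn F_1$, and $w\in F_1^*\cap F_2^\perp$. If $\la u,w\ra=0$, then $(u,w)\in\spn F\times F^\perp$ for the face $F=F_1\cap w^\perp$. If $u\in K$, then $u\in K\cap(F_2-F_1)=F_2$.

Let $\Lambda$ be a sheet and $L$ its projection on the first factor. Since $\la u,w\ra\ge0$ on $\Lambda$, the subspace $\{w\,|\;(0,w)\in\Lambda\}$ lies in $L^\perp$, and it equals $L^\perp$ by counting dimensions. The values of $H_K$ are closed cones, so $L\times L^\perp\subset\gph H_K$.

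Call $u\in L$ generic if it belongs to the span of a face only when that span contains $L$. Generic vectors are dense in $L$. For generic $u$, each element of $L^\perp$ lies in some $F^\perp$ with $\spn F\supset L$. There are finitely many faces, so one face $F$ serves for all of $L^\perp$, and then $L=\spn F$. If $(u,w)\in\Lambda$ with $u$ generic, the corresponding face $F_1$ contains $F$, whence $w\in F^*$. The same applies to $(-u,-w)$. Thus $w\in F^\perp$, and $\Lambda=\spn F\times F^\perp$.

Take $a\in\ri F$ and $b\in\ri F^\diamond$. If a piece of (\ref{HK}) contains $(a,-b)$, then $a\in F_2$ and $\pm b\in F_1^*$. This gives $F\subset F_2\subset F_1\subset F$, so the piece is $\Lambda$. The other pieces are closed, and hence $\Lambda$ is free.

The inclusion ``$\subset$'' in (\ref{inv}) follows from the first paragraph and from $\dom H_K=\spn K$. If $u\in\spn K\setminus K$, some facet $F_2$ of $K$ has an outer normal $w$ with $\la u,w\ra>0$. Taking $F_1=K$ gives $w\in H_K(u)$. \h

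\begin{Lemma}{\bf(continuous selections of projectors).}\label{sel} Let $Q$ be continuous on $B_r$, $0<r\le\infty$, and let $Q(z)\in\{\Pi_1z,\ldots,\Pi_mz\}$ for all $z$, where the $\Pi_j$ are projectors. Then $Q=\Pi_K$ on $B_r$ for a polyhedral convex cone $K$.
\end{Lemma}
{\bf Proof.} For each pair $\Pi_i\ne\Pi_j$ choose a hyperplane containing $\ker(\Pi_i-\Pi_j)$. On each chamber of this arrangement $Q$ equals one projector. So $Q$ extends by homogeneity to a nonexpansive monotone mapping on $\R^n$, which is the gradient of the convex function $\frac12\la z,Q(z)\ra=\frac12|Q(z)|^2$. For $x=Q(z')$ the gradient inequality reads $\frac12|Q(z)|^2\ge\la x,z\ra-\frac12|x|^2$. Therefore
\[
|z-x|^2\ge|z|^2-|Q(z)|^2=|z-Q(z)|^2,
\]
and $Q(z)$ is a nearest point to $z$ in $K:=\rge Q$. In particular, $K$ is the fixed point set of the nonexpansive mapping $Q$, so it is convex. It is also a finite union of polyhedral cones. \h

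\section{Regularity of Flat Mappings}\label{reg}

A Lipschitz gradient mapping $P$ on an open convex set is called {\em flat} if $\nabla P$ is a projector almost everywhere. A {\em cell} of $P$ is a set $\{z\,|\;P(z)=\Pi z+c\}$ with nonempty interior, where $\Pi$ is a projector. Distinct cells have disjoint interiors. Cells are relatively closed, and they are convex, because $2P-I$ is nonexpansive and agrees with an affine isometry on each of them. The {\em rescalings} of $P$ are
\[
P_{z,t}(y):=t^{-1}\big(P(z+ty)-P(z)\big),\quad t>0.
\]
A {\em blow-up} of $P$ at $z$ is a limit of $P_{z,t_k}$ with $t_k\downarrow0$. Mappings always converge locally uniformly.

Call a closed-valued mapping $M\colon\R^n\rightrightarrows\R^n$ {\em admissible} if every symmetric matrix $J$ with $Jy\in M(y)$ for all $y$ is a projector. Fix such an $M$. Let $\cB=\cB(M)$ be the family of Lipschitz gradient mappings $Q\colon\R^n\to\R^n$ with $Q(0)=0$ and
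\[
\sub\la y,Q\ra(z)\subset M(y)\quad\mbox{for all }y,z\in\R^n.
\]
Its members are flat. An {\em $M$-sequence} is a sequence of flat mappings $P_k$ with $P_k(0)=0$, whose domains eventually contain any given ball, such that all cluster points of vectors $p_k\in\sub\la y,P_k\ra(z_k)$ lie in $M(y)$ whenever $y\in\R^n$ and $\{z_k\}$ is bounded.

Every sequence in $\cB$ is an $M$-sequence. If $P_k$ is an $M$-sequence and $z_k,t_k$ are bounded, then so is $(P_k)_{z_k,t_k}$. By the Arzel\`a--Ascoli theorem and Section~\ref{tools}, every $M$-sequence has a subsequence converging to a member of $\cB$. The Jacobians then converge {\em strongly} in $L^2_{\rm loc}$, because they converge weakly and $|\nabla P|^2=\tr\nabla P$ for flat $P$.

We need two more facts about $Q\in\cB$. First, as a nonexpansive gradient of a convex function, $Q$ is the proximal mapping of a convex function $\theta$ \cite{mor}. If $(x,v),(x',v')\in\gph\sub\theta$ and $\la x-x',v-v'\ra=0$, then the two subgradient inequalities are equalities, and so $v'\in\sub\theta(x)$. Hence a cell $C$ with projector $\Pi$ is an {\em orthogonal sum}
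\begin{equation}\label{prod}
C=X+V,\qquad X:=Q(C),\quad V:=(I-Q)(C),
\end{equation}
where the affine hulls of $X$ and $V$ are parallel to $\rge\Pi$ and $\ker\Pi$, respectively.

Second, given $d\ne0$ and $\sigma\in\{0,1\}$, we say that $Q$ {\em splits} along $(d,\sigma)$ if
\begin{equation}\label{split}
Q(z+td)=Q(z)+\sigma td\quad\mbox{for all }t\in\R
\end{equation}
holds for every $z$. It suffices to have (\ref{split}) for one $z$. Indeed, if $\sigma=0$, monotonicity of $Q$ then makes $\la d,Q\ra$ constant, so $\nabla Q\,d=0$ by symmetry. If $\sigma=1$, apply this to $I-Q$.

\begin{Lemma}{\bf(no opposite kinks).}\label{kink} Let $\Pi$ be a projector and $\nu\in\ker\Pi$ a unit vector. Suppose that $\cB$ contains the mappings
\begin{equation}\label{one}
Q_i(z)=\Pi z+g_i(\la\nu,z\ra)\nu,\quad i=1,2.
\end{equation}
If $g_1(t)-t/2$ has a local minimum, then $g_2(t)-t/2$ has no local maximum. In particular, each $g_i'$ is a.e.\ the characteristic function of $\emptyset$, of a half-line, or of $\R$.
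\end{Lemma}
{\bf Proof.} Put $J:=\Pi+\frac12\nu\nu^T$. A local minimum makes $Jy$ a regular subgradient of $\la y,Q_1\ra$ when $\la y,\nu\ra\ge0$. A local maximum makes it a regular subgradient of $\la y,Q_2\ra$ when $\la y,\nu\ra\le0$. Together they contradict admissibility. Taking $Q_1=Q_2$, we see that $g_i(t)-t/2$ lacks either local minima or local maxima, so it changes its direction of monotonicity at most once. Its derivative is $\pm\frac12$ a.e., which gives the last assertion. \h

The next lemma is the analytic core of the paper. It says that a mapping which is nearly affine is exactly affine.

\begin{Lemma}{\bf(persistence of affine pieces).}\label{eps} Let an $M$-sequence $P_k$ converge to a mapping $Q$ that is affine on an open convex set $O$. Then each compact subset of $O$ lies in one cell of $P_k$ for all large $k$.
\end{Lemma}
{\bf Proof.} By covering with overlapping balls and rescaling, it suffices to assume that $Q$ is a projector of rank $m$ on $B_2$ and to show that $P_k$ is affine on $B_1$ for large $k$. Suppose that this fails along a subsequence. We pass to further subsequences without comment.

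If $\nabla P_k$ had rank $m$ a.e.\ on $B_1$, the potential of $P_k$ would have constant Laplacian there. Then $P_k$ would be harmonic, and $0=\Delta|\nabla P_k|^2=2|\nabla^2P_k|^2$ would make it affine. Hence there is $z_k\in B_1$ at which $\nabla P_k$ is a projector of rank different from $m$. Let $\mathcal{A}$ be the set of affine mappings whose linear part is a projector of rank $m$.

\claim{1}{After rescaling the $P_k$, there are positive numbers $\dd_k\to0$ and $A_k\in\mathcal{A}$ with
\begin{equation}\label{doub}
\sup_{B_4}|P_k-A_k|\le4\dd_k,\qquad\sup_{B_1}|P_k-A|\ge\dd_k\ \mbox{ for all }A\in\mathcal{A}.
\end{equation}}
Put $\ve_k(r):=r^{-1}\min_{A\in\mathcal{A}}\sup_{B_r(z_k)}|P_k-A|$. Then $\ve_k(1)\to0$. Projectors of different ranks are at operator distance at least $1$, so $\liminf_{r\downarrow0}\ve_k(r)\ge1$. In particular, $\ve_k$ never vanishes. For large $k$, let $j\ge0$ be the first integer with $\ve_k(4^{-j-1})\ge\ve_k(4^{-j})$. Put $\dd_k:=\ve_k(4^{-j})\le\ve_k(1)$ and replace $P_k$ by $(P_k)_{z_k,4^{-j-1}}$. This proves the claim.\smallskip

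Let $\Pi_k$ be the linear part of $A_k$. Assume that $\Pi_k\to\Pi$, and put $E_k:=\nabla P_k-\Pi_k$.

\claim{2}{There is $c>0$ such that $\int_{B_2}|E_k|^2\ge c\dd_k$ for large $k$.}
Write $P_k-A_k=\dd_k\nabla u_k$ with $u_k(0)=0$. By (\ref{doub}) we may assume that $u_k\to u$ uniformly on $B_4$. The diagonal block of $E_k$ on $\rge\Pi_k$ is negative semidefinite, and the one on $\ker\Pi_k$ is positive semidefinite. The absolute values of their traces add up to $\tr((I-2\Pi_k)E_k)=|E_k|^2$.

If the claim fails, both diagonal blocks of the distribution $\nabla^2u$ relative to $\Pi$ vanish on $B_2$. Then all third derivatives of $u$ vanish there, so $u$ is quadratic with a block off-diagonal Hessian $S$. The function $u_k$ is concave along $\rge\Pi_k$ and convex along $\ker\Pi_k$. Its derivatives in these directions are thus squeezed between difference quotients, and $\nabla u_k\to\nabla u$ uniformly on $B_1$. Symmetric off-diagonal matrices form the tangent space to the manifold of projectors of rank $m$, so $\Pi_k+\dd_kS$ is within $o(\dd_k)$ of that manifold. Hence $P_k$ is within $o(\dd_k)$ of $\mathcal{A}$ on $B_1$, contrary to (\ref{doub}).\smallskip

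For projectors $J,\Pi'$ with difference $E=J-\Pi'$, define
\[
q(J,\Pi'):=|E|^4-\tr E^4+|J\Pi'-\Pi'J|^2\ge0.
\]
It vanishes exactly when $E$ has rank at most one and commutes with $\Pi'$. The matrix $G:=(I-2\Pi')E$ has norm $|E|$, symmetric part $E^2$, and skew part $J\Pi'-\Pi'J$. It follows that
\begin{equation}\label{alg}
\tr G=|E|^2,\qquad q(J,\Pi')=(\tr G)^2-\tr G^2,\qquad q(J,\Pi')\ge|E|^2-|E|^4.
\end{equation}

\claim{3}{With $q_k:=q(\nabla P_k,\Pi_k)$ we have $\int_{B_3}|E_k|^2=O(\dd_k)$ and $\int_{B_3}q_k=O(\dd_k^2)$.}
The Lipschitz field $f:=(I-2\Pi_k)(P_k-A_k)$ satisfies $|f|\le4\dd_k$ and $\dv f=|E_k|^2$ on $B_4$. Testing with a cutoff shows that the integral of $|E_k|^2$ over any compact subset of $B_4$ is $O(\dd_k)$. By (\ref{alg}) we have, in the sense of distributions,
\[
q_k=(\dv f)^2-\tr\big((\nabla f)^2\big)=2\dv(f\dv f)-\sum_{i,j}\partial_i\partial_j(f_if_j).
\]
For a smooth cutoff $\eta\ge0$ supported in $B_4$ and equal to $1$ on $B_3$, this yields
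\[
\int\eta q_k=-2\int\la\nabla\eta,f\ra|E_k|^2-\int\la\nabla^2\eta\,f,f\ra=O(\dd_k^2).
\]

\claim{4}{There is $\widetilde Q\in\cB$ with $q(\nabla\widetilde Q,\Pi)=0$ a.e., such that the mean of $|\nabla\widetilde Q-\Pi|^2$ over $B_R$ equals $\frac14$ for $R=1$ and is at most $\frac14$ for $R\ge1$.}
Let $Y_k$ be the set of points of $B_2$ that are centers of some ball $B$ of radius at most $1$ with $\int_Bq_k>\sqrt{\dd_k}\int_B|E_k|^2$. The Besicovitch covering theorem and Claim~3 give $\int_{Y_k}|E_k|^2=O(\dd_k^{3/2})$. By Claim~2 there is a common Lebesgue point $y_k\in B_2\setminus Y_k$ of $|E_k|^2$ and $q_k$ at which $\nabla P_k$ is a projector and $E_k\ne0$. At this point $q_k\le\sqrt{\dd_k}|E_k|^2$, so $|E_k(y_k)|^2\ge1-\sqrt{\dd_k}$ by (\ref{alg}).

On the other hand, the mean of $|E_k|^2$ over $B_s(y_k)$ is $O(\dd_ks^{-n})$ for $s\le1$. So there is a largest $s_k\le1$ at which this mean equals $\frac14$, and $s_k\to0$. For $s_k\le s\le1$ the mean is at most $\frac14$, while the mean of $q_k$ is at most $\sqrt{\dd_k}/4$. By strong convergence of the Jacobians, any limit $\widetilde Q$ of $(P_k)_{y_k,s_k}$ has the stated properties.\smallskip

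We can now finish the proof. Since $\nabla\widetilde Q$ commutes with $\Pi$, the mapping $\widetilde Q-\Pi$ is the gradient of $u_2((I-\Pi)z)-u_1(\Pi z)$, where $u_1$ and $u_2$ are convex $\mathcal{C}^{1,1}$ functions on $\rge\Pi$ and $\ker\Pi$. The ranks of their Hessians add up to at most one a.e. By Fubini's theorem one of the two functions is affine, and the Hessian of the other has rank at most one a.e.

The range of the gradient of a differentiable convex function on a Euclidean space has nonempty interior in its affine hull. By the area formula, this hull has dimension at most one in our case. Since $\widetilde Q(0)=0$, the mapping $\widetilde Q$ has the form (\ref{one}), with the projector $\Pi$ or $\Pi-\nu\nu^T$. By Lemma~\ref{kink}, $|\nabla\widetilde Q-\Pi|^2$ is the characteristic function of $\emptyset$, of a half-space, or of $\R^n$. Each case contradicts Claim~4. \h

Applying Lemma~\ref{eps} to blow-ups, we see that every $Q\in\cB$ is affine near each of its points of differentiability. Our next task is to exclude small cells hidden between the large ones. Given $0<\gamma\le1$, call $Q$ {\em $\gamma$-conic} if it is a rescaling of $\Pi_K$ for a polyhedral convex cone $K$ such that each $F+F^\diamond$ fills at least the fraction $\gamma$ of $B_1$. Each cell of such a mapping fills at least the fraction $\gamma$ of every ball centered in that cell.

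\begin{Lemma}{\bf(no hidden cells).}\label{stab} Let $\cB'$ be either $\cB$ or the set of its members that split along a fixed $(d,\sigma)$. Suppose that all members of $\cB'$ are $\gamma$-conic and that an $M$-sequence $P_k$ converges to $Q\in\cB'$. Then there is $\kappa>0$ such that, for large $k$, finitely many cells of $P_k$ cover $B_1$, and each cell of $P_k$ containing the origin meets $B_1$ in volume at least $\kappa$.
\end{Lemma}
{\bf Proof.} Let $C_1,\ldots,C_m$ be the cells of $Q$. By Lemma~\ref{eps}, $P_k$ has cells $C_j^k$ that eventually contain any given compact subset of the interior of $C_j$. It suffices to show that they cover $B_1$ for large $k$. Indeed, a cell containing the origin is then one of the $C_j^k$, and so it contains the convex hull of the origin and a fixed ball.

Suppose that, along a subsequence, there are $y_k\in B_1$ at distance $\rho_k>0$ from $\bigcup_jC_j^k$. Then $\rho_k\to0$. A subsequential limit of $(P_k)_{y_k,\rho_k}$ is affine on some ball in $B_1$. Lemma~\ref{eps} therefore gives $\tau>0$ and cells $D_k$ of $P_k$ containing balls $B_{\tau\rho_k}(y_k')\subset B_{\rho_k}(y_k)$. The cell $D_k$ differs from all the $C_j^k$, so the volume of $D_k\cap B_3$ tends to zero. Hence there are radii $r_k\ge\tau\rho_k$ with $r_k\to0$ such that $D_k$ fills exactly the fraction $\gamma/2$ of $B_{r_k}(y_k')$.

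We may assume that $(P_k)_{y_k',r_k}\to\widetilde Q\in\cB$ and that the convex sets $(D_k-y_k')/r_k$ converge to a set $D$. This set contains the origin and fills the fraction $\gamma/2$ of $B_1$. Since $\widetilde Q$ is affine on $D$, it lies in a cell of $\widetilde Q$. By Lemma~\ref{eps} it is the whole cell. So $\widetilde Q$ is not $\gamma$-conic, which is a contradiction if $\cB'=\cB$.

In the other case we show that $\widetilde Q\in\cB'$. For a fixed $j$ and along a subsequence, there are $c_k\in C_j^k$ with $|c_k-y_k'|\le2r_k/\tau$. Assume that $c_k\to c$ and $(c_k-y_k')/r_k\to c'$. By convexity, a limit of the sets $(C_j^k-y_k')/r_k$ contains the ray $c'+\R_+(y-c)$ for each interior point $y$ of $C_j$. Since $C_j+\R d=C_j$, it contains the line $c'+\R d$. On this limit set $\widetilde Q$ is affine with the projector of $C_j$, which maps $d$ to $\sigma d$. Thus (\ref{split}) holds for $\widetilde Q$ at $c'$. \h

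\section{Second-Order Characterization of Piecewise Linearity}\label{char}

We first classify the members of $\cB$ and then return to generalized Hessians.

\begin{Theorem}{\bf(classification of entire mappings).}\label{class} For every admissible $M$ there is $\gamma>0$ such that all members of $\cB(M)$ are $\gamma$-conic.
\end{Theorem}
{\bf Proof.} We use induction on $n$. For $n=1$ the assertion holds with $\gamma=\frac12$ by Lemma~\ref{kink}. Let $n\ge2$. A member that splits along $(d,\sigma)$ has the form $Q(z+td)=Q'(z)+\sigma td$ for $z\in d^\perp$. Here $Q'\in\cB(M')$, where
\[
M'(y):=\big\{p\in d^\perp\;\big|\;p+\sigma sd\in M(y+sd)\ \mbox{ for all }s\in\R\big\},\quad y\in d^\perp,
\]
is admissible on $d^\perp$. By induction, Lemma~\ref{stab} applies to the members that split along any fixed $(d,\sigma)$.

Fix $Q\in\cB$. Call $z$ {\em tame} if $Q_{z,1}=\Pi_K$ near the origin for some polyhedral convex cone $K$, the {\em local cone} at $z$. The cells meeting a small neighborhood of a tame point $z$ coincide there with the sets $z+F+F^\diamond$. The cones $F+F^\diamond$ share the lineality space $\lin K+K^\perp$.

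\claim{1}{The point $z$ is tame if {\rm(\ref{split})} holds at $z$ for some $(d,\sigma)$ and all small $|t|$. It is also tame if it lies in a cell whose tangent cone at $z$ contains a line.}
In both cases a blow-up at $z$ splits. In the second case we use (\ref{prod}) to choose the line in $\rge\Pi$ or in $\ker\Pi$. By Lemma~\ref{stab}, finitely many cells of $Q$ cover a neighborhood of $z$. Those containing $z$ cover a smaller neighborhood, and Lemma~\ref{sel} applies.

\claim{2}{No cell of $Q$ has a bounded edge.}
Suppose that $C=X+V$ has one. If necessary, replace $Q$ by $I-Q$ and $M(y)$ by $y+M(-y)$; this interchanges $X$ and $V$. We may thus assume that the edge is $[x_0,x_1]+v$ with $x_0,x_1\in X$ and $v\in V$. Put $\nu:=(x_1-x_0)/|x_1-x_0|$.

The midpoint $z$ of the edge is tame, and its local cone $K$ satisfies $\lin K+K^\perp=\R\nu$. Since $\nu$ is parallel to $X$, we have $\lin K=\R\nu$. Let $C'=X'+V'$ be the cell that corresponds to the face $\lin K$. Its projector is $\nu\nu^T$. The affine mappings defining $C$ and $C'$ agree on the line $z+\R\nu$, so both cells meet this line in the same set. Hence $X'=[x_0,x_1]$.

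Take $v'\in\ri V'$. The tangent cones to $C'$ at $x_0+v'$ and $x_1+v'$ are the half-spaces $\R_+\nu+\nu^\perp$ and $\R_-\nu+\nu^\perp$. By Claim~1 both points are tame. Their local cones have polars containing $\nu^\perp$, so they are $\R_+\nu$ and $\R_-\nu$. The projections onto these two rays therefore belong to $\cB$, contrary to Lemma~\ref{kink}.

\claim{3}{If $Q$ does not split, then each cell $C$ is a translate of a pointed cone.}
By (\ref{prod}) and (\ref{split}), $C$ contains no line. If the tangent cone to $C$ at $z$ contains a line, then $C$ is polyhedral near $z$ by Claim~1, so $z$ is not extreme. Thus the normal cones at extreme points have nonempty interiors. These interiors are disjoint, so $C$ has at most countably many extreme points.

Suppose that $C$ has a compact face of positive dimension, and take one of least such dimension. Its relative boundary consists of extreme points and is thus countable. The face must then be an edge, which Claim~2 excludes. On the interior of its domain, the support function of $C$ has compact faces of $C$ as subdifferentials. So it is continuously differentiable there, and its gradient takes countably many values. The gradient is therefore a constant $z_0$, which means that $C-z_0$ is a cone.

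\claim{4}{$Q$ is a rescaling of $\Pi_K$ for a polyhedral convex cone $K$.}
By induction we may assume that $Q$ does not split. After a translation, some cell has apex $0$. Let $Z$ be the closure of the union of all cells with apex $0$. By (\ref{prod}) and continuity, each $z\in Z$ satisfies
\begin{equation}\label{bi}
Q\big(sQ(z)+t(z-Q(z))\big)=sQ(z)\quad\mbox{for all }s,t\ge0.
\end{equation}
So each $z\in Z\setminus\{0\}$ is tame by Claim~1, and one of the finitely many cells through $z$ has apex $0$.

Let $K$ be the local cone at such a point $z$. The affine mappings defining the cells through $z$ agree on $z+\lin K+K^\perp$. These cells thus meet that affine subspace in the same set, which is a face of each of them. Hence they all have apex $0$, and $z$ is interior to $Z$. Since $\R^n\setminus\{0\}$ is connected, $Z=\R^n$. Compactness of the unit sphere now shows that there are finitely many cells, and Lemma~\ref{sel} proves the claim.\smallskip

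It remains to find a common $\gamma$. If there is none, there are $\Pi_{K_k}\in\cB$ with cells $C_k$ that fill fractions $\gamma_k\to0$ of $B_1$. Pick unit vectors $z_k\in C_k$, and assume that $z_k\to z$ and $\Pi_{K_k}\to Q$. Identity (\ref{bi}) holds for projections onto convex cones and passes to the limit. So the blow-up $\widetilde Q$ of $Q$ at $z$, which is unique by Claim~4, splits. Choose $t_k\to0$ so slowly that $(\Pi_{K_k})_{z_k,t_k}\to\widetilde Q$ and $\gamma_kt_k^{-n}\to0$. The cells $(C_k-z_k)/t_k$ contain the origin, and their volumes in $B_1$ tend to zero. This contradicts Lemma~\ref{stab}. \h

\begin{Theorem}{\bf(piecewise linearity via generalized Hessians).}\label{main} Let $\ph$ be continuously prox-regular at $(\ox,\ov)$. The following are equivalent:

{\bf(i)} Near $(\ox,\ov)$, the set $\gph\sub\ph$ coincides with $\gph\sub\theta$ for some CPWL function $\theta$.

{\bf(ii)} For all $(x,v)\in\gph\sub\ph$ near $(\ox,\ov)$, the mapping $\sub^2\ph(x,v)$ is of CPWL type.

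{\bf(iii)} For all $(x,v)\in\gph\sub\ph$ near $(\ox,\ov)$, there is a polyhedral convex cone $K=K(x,v)$ with $\gph\sub^2\ph(x,v)\subset\gph H_K$.

{\bf(iv)} For all $(x,v)\in\gph\sub\ph$ near $(\ox,\ov)$, every sheet of $\sub^2\ph(x,v)$ is flat.
\end{Theorem}
{\bf Proof.} The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate, and (iii)$\Rightarrow$(iv) follows from Proposition~\ref{sheets}. Assume (iv) and take a proximal chart $P$. By (\ref{sheet}), the mapping $M_z(y):=\sub\la y,P\ra(z)$ is admissible for each $z$ near $0$. In particular, $P$ is flat on a ball around the origin. Since subdifferentials have closed graphs, $P_{0,1/k}$ is an $M_0$-sequence.

Apply Theorem~\ref{class} and Lemma~\ref{stab}, with $\cB'=\cB(M_0)$, to a convergent subsequence. We find that finitely many cells of $P$ cover a neighborhood of the origin. Those containing the origin cover a smaller one, so $P=\Pi_K$ near $0$ by Lemma~\ref{sel}. By (\ref{chart}), $\gph\sub\ph$ coincides with $\gph\sub\dd_K$ near $(0,0)$. \h

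\begin{Corollary}{\bf(convex functions and sets).} {\bf(i)} A convex function $\ph\colon\R^n\to\R$ agrees on each bounded set with a maximum of finitely many affine functions if and only if all sheets of all its generalized Hessians are flat.

{\bf(ii)} A nonempty closed convex set $C$ agrees with a polyhedron near each of its points if and only if all sheets of all generalized Hessians of $\dd_C$ are flat.
\end{Corollary}
{\bf Proof.} Necessity follows from Proposition~\ref{sheets}. For sufficiency in (i), take a compact set $S$. The part of $\gph\sub\ph$ over $S$ is compact. By Theorem~\ref{main} it is covered by finitely many nonempty products $X_i\times V_i\subset\gph\sub\ph$. Pick $v_i\in V_i$. Each $x\in S$ has some $v_i$ as a subgradient, so $\ph(x)=\max_i\{\la v_i,x\ra-\ph^*(v_i)\}$ on $S$, where $\ph^*$ is the conjugate. For (ii), apply the theorem at the points $(x,0)$ with $x\in C$. \h

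\section{Generalized Hessians of CPWL Type at a Single Point}\label{single}

Information at one point cannot give exact piecewise linearity, as $\ph(x)=x^4$ shows. It does give piecewise linearity to second order. We refer to \cite[Chapter~13]{rw} for twice epi-differentiability and the second subderivative ${\rm d}^2\ph$.

\begin{Theorem}{\bf(pointwise characterization).}\label{point} Let $\ph$ be continuously prox-regular at $(\ox,\ov)$ with proximal chart $P$, and put $H:=\sub^2\ph(\ox,\ov)$. The following are equivalent:

{\bf(i)} $H$ is of CPWL type.

{\bf(ii)} $\gph H$ is contained in the graph of a mapping of CPWL type.

{\bf(iii)} Every sheet of $H$ is flat and free.

{\bf(iv)} A neighborhood of the origin is covered by finitely many closed sets $R_j\ni0$ for which there are nonempty open convex cones $W_j$ and projectors $\Pi_j$ with $R_j+W_j\subset R_j$ and
\begin{equation}\label{strict}
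P(z)-P(z')=\Pi_j(z-z')+o(|z-z'|)\quad\mbox{as }z,z'\to0\mbox{ in }R_j.
\end{equation}
Furthermore, if $H=H_K$, then $\sub\ph$ is proto-differentiable at $\ox$ for $\ov$ with graphical derivative $N_K$, and $\ph$ is twice epi-differentiable there with ${\rm d}^2\ph(\ox,\ov)=\dd_K$.
\end{Theorem}
{\bf Proof.} We have (i)$\Rightarrow$(ii)$\Rightarrow$(iii) by Proposition~\ref{sheets}. Assume (iii). Let $\cJ$ be the compact set of limits of $\nabla P(z)$ as $z\to0$ through points of differentiability. Its elements are symmetric. By (\ref{sheet}), each $J\in\cJ$ defines a sheet $\Lambda_J$ and is therefore a projector.

Fix $\Pi\in\cJ$ and a point $(a,-b)\in\Lambda_\Pi=\rge\Pi\times\ker\Pi$ near which $\gph H$ coincides with $\Lambda_\Pi$. Put
\[
e:=a+b,\qquad g(z):=\la b,P(z)\ra+\la a,z-P(z)\ra,\qquad p_J:=Jb+(I-J)a.
\]
Then $\sub g(0)$ contains $\{p_J\,|\;J\in\cJ\}$ and lies in the convex hull of this set.

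\claim{1}{There is $c>0$ such that $\la p,e\ra>2c$ for each nonzero $p\in\sub g(0)$. For $J\in\cJ$, we have $p_J=0$ exactly when $J=\Pi$.}
If $p\in\sub g(0)$, then $(a-p,p-b)\in\gph H$ by (\ref{scal}). For small $p$ this point lies in $\Lambda_\Pi$, which forces $p=0$. So the nonzero elements of $\sub g(0)$ are bounded away from zero. Since $a\perp b$, we have $\la p_J,e\ra=|p_J|^2$. By convexity $\la p,e\ra\ge|p|^2$ on $\sub g(0)$, which gives $c$. Finally, $p_J=0$ means that $(a,-b)\in\Lambda_J$, and by the choice of this point that is equivalent to $\Lambda_J=\Lambda_\Pi$.\smallskip

In particular, every element of $\cJ$ is isolated, so $\cJ$ is finite. At a point of differentiability near the origin, $\nabla P$ is close to exactly one element of $\cJ$, which we call the {\em type} of the point. By Claim~1 there are open balls $U$ around $0$ and $E$ around $e$ with two properties for all $z\in U$ and $d\in E$. First, $\la p,d\ra\ne c$ for every $p\in\sub g(z)$. Second, if $P$ is differentiable at $z$, then $\la\nabla g(z),d\ra<c$ exactly when $z$ has type $\Pi$. Put $W:=\bigcup_{t>0}tE$, and let $S$ be the set of points of type $\Pi$ in $U$.

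\claim{2}{Every point of differentiability in $(S+W)\cap U$ has type $\Pi$.}
Suppose that $z\in S$, $d\in E$, $t>0$, and that $z+td\in U$ has another type. The function $s\mapsto g(z+sd)-cs$ has a negative derivative at $0$ and a positive one at $t$. It thus attains its minimum over $[0,t]$ at an interior point $s$. The chain rule \cite[Theorem~10.6]{rw} gives $p\in\sub g(z+sd)$ with $\la p,d\ra=c$, which is impossible.\smallskip

Put $R:=\cl(S+W)$. Then $0\in R$, $S\subset R$, and $R+W\subset S+W$. By Claim~2, the local Lipschitz constants of $P-\Pi$ on the open set $S+W$ tend to zero at the origin. Choose $\kappa>0$ with $\kappa e+\cl B_1\subset W$. For distinct $z,z'\in R$ put $y:=z+\kappa|z-z'|e$. The segments $(z,y]$ and $(z',y]$ lie in $S+W$ and have length $O(|z-z'|)$, which proves (\ref{strict}). As $\Pi$ runs over $\cJ$, the closed sets $R$ contain all points of differentiability near the origin, so they cover a neighborhood of it. This proves (iv).\smallskip

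Now assume (iv). Consider sequences $z_k\to0$ and $t_k\to0$, $t_k>0$, such that $B_{kt_k}(z_k)$ meets only those $R_j$ that contain $z_k$. Pass to a subsequence along which $\mathcal{I}:=\{j\,|\;z_k\in R_j\}$ is constant and $P_{z_k,t_k}$ converges. By (\ref{strict}), the limit is a continuous selection of the $\Pi_j$, $j\in\mathcal{I}$, and it equals $\Pi_j$ on $W_j$ for each $j\in\mathcal{I}$. By Lemma~\ref{sel} it is $\Pi_D$ for a polyhedral convex cone $D$. Fix one cone $K$ obtained in this way with $z_k=0$, in which case $\mathcal{I}$ contains all indices.

\claim{3}{Every such $D$ equals $F_1-F_2$, where $F_2\subset F_1$ are faces of $K$ with $\spn F_1=\spn D$ and $\spn F_2=\lin D$.}
Let $G$ be a face of $D$. Then $\Pi_{\spn G}=\Pi_j$ for some $j\in\mathcal{I}$, and both $\Pi_D$ and $\Pi_K$ equal $\Pi_j$ on the open set $W_j$. So $K$ has a face $F$ with $\spn F=\spn G$, and $\Pi_jW_j\subset\ri F\cap\ri G$. Let $F_1$ and $F_2$ be the faces that correspond to $G=D$ and $G=\lin D$.

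Each facet of $D$ spans the same hyperplane of $\spn D$ as some facet of $F_1$. The cones $D$ and $F_1$ lie on the same side of it, because their relative interiors meet. Hence $F_1\subset D$, and so $F_1-F_2\subset D$. Conversely, $D$ is generated by $\lin D$ and its faces $G$ of dimension $\dim\lin D+1$. Such a face equals $\lin D+\R_+y$ for any $y\in\ri G$, and we can choose $y$ in $F\subset F_1$. Thus $D\subset F_1+\spn F_2=F_1-F_2$.\smallskip

If $D$ also comes from $z_k=0$, the roles of $D$ and $K$ can be exchanged. They then have the same span and lineality space, and Claim~3 gives $D=K$. Therefore $P_{0,t}\to\Pi_K$ as $t\downarrow0$. By (\ref{chart}), $\sub\ph$ is proto-differentiable with graphical derivative $N_K$. Normals to a tangent cone are normals to the set \cite[Proposition~6.27]{rw}, so $\gph H_K\subset\gph H$.

Conversely, let $(u,w)\in\gph H$. There are prenormals $(w_k,-u_k)\to(w,-u)$ at points with parameters $z_k\to0$. Choose $t_k$ as above and so small that
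\[
\la w_k,P_{z_k,t_k}(y)\ra-\la u_k,y-P_{z_k,t_k}(y)\ra\le1/k\quad\mbox{for }|y|\le1.
\]
In the limit, $\la w,\Pi_Dy\ra\le\la u,y-\Pi_Dy\ra$. Taking $y\in D$ gives $w\in D^*$, and taking $y\in D^*$ gives $-u\in D$. By Claim~3 and (\ref{HK}), $(u,w)\in\gph H_K$. Thus $H=H_K$, which proves (i).

The cone $K$ is determined by $H$ through (\ref{inv}). By \cite[Theorem~13.40]{rw}, proto-differentiability of $\sub\ph$ is equivalent to twice epi-differentiability of $\ph$, and the graphical derivative is the subdifferential of $\frac12{\rm d}^2\ph(\ox,\ov)$. This yields ${\rm d}^2\ph(\ox,\ov)=\dd_K$. \h

The chain rule of \cite{mr,ms2} for nondegenerate compositions produces generalized Hessians of the form $A+H_K$ with $A$ symmetric. Apply Theorem~\ref{point} to $\ph-\frac12\la A\cdot,\cdot\ra$. It follows that {\em every} continuously prox-regular function with this generalized Hessian at a point, composite or not, is twice epi-differentiable there with second subderivative $\la A\cdot,\cdot\ra+\dd_K$.

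\section{Some Counterexamples}\label{ex}

We first show that other standard second-order constructions cannot replace the generalized Hessian in Theorem~\ref{main}(ii).

\begin{Example}{\bf(other derivatives miss accumulating kinks).} {\rm Let $P\colon\R\to\R$ be Lipschitz and vanish on $\R_-$. On $\R_+$ let it have slope $0$ on the intervals $[2^{-k},2^{-k}+4^{-k}]$, $k\ge1$, and slope $1$ elsewhere. It is the proximal mapping of a convex function $\ph$ whose kinks accumulate at the origin. Note that $P(z)=\max\{z,0\}+O(z^2)$. So at every $z$, including $z=0$, the directional derivative and the limiting Jacobians of $P$ are those of $\Pi_K$ at the origin, for one of the four closed convex cones $K\subset\R$. Hence at every point of its graph, $\sub\ph$ has the same graphical derivative, precoderivative, strict graphical derivative, and subspace containing derivative (see \cite{gf}) as $N_K$ has at the origin. In contrast, the argument of Lemma~\ref{kink} shows that $\sub^2\ph(0,0)$ has the nonflat sheet $\{(u,u)\,|\;u\in\R\}$.}
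\end{Example}

\begin{Example}{\bf(freeness is needed at a single point).} {\rm Let $n=2$. For small $r>0$ put $\ell:=\log(1/r)$, and let $\Pi(r)$ be the projector onto the line at angle $\log\ell$. Define
\[
J(r):=(1-2\ell^{-1/2})\Pi(r)+\ell^{-1/2}I,\qquad\psi(z):=\tfrac12\la J(|z|)z,z\ra,\quad\psi(0):=0.
\]
Then $\nabla^2\psi(z)=J(|z|)+O(1/\ell)$ has eigenvalues in $(0,1)$ for small $z\ne0$. So $P:=\nabla\psi$ is locally invertible, and $P^{-1}-I$ is the gradient of a convex function $\ph$ near the origin. The blow-ups of $P$ at $0$ are all the projectors of rank one, and $\sub\la y,P\ra(0)$ consists of the images of $y$ under them. By (\ref{scal}), every sheet of $\sub^2\ph(0,0)$ is flat. Yet $\sub\ph$ is not proto-differentiable at the origin.}
\end{Example}

Finally, prox-regularity cannot be replaced by Lipschitz continuity. Lipschitz functions with a constant nontrivial subdifferential are well known \cite{bmw}. We need the constant value to have normals in all directions at each of its points.

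\begin{Proposition}{\bf(vanishing generalized Hessian).} For $n\ge2$ there is a Lipschitz function $\ph\colon\R^n\to\R$, convex on no ball, such that $\sub^2\ph(x,v)(u)=\{0\}$ for all $(x,v)\in\gph\sub\ph$ and $u\in\R^n$.
\end{Proposition}
{\bf Proof.} We start with a local modification. Suppose that a function is affine with gradient $p$ on a ball centered at $c$, and let $[p,p']$ be a nontrivial segment in an open set $G$. Put $b_0:=p'-p$. Choose $b_1,\ldots,b_n$ so that $0$ is interior to $\co\{b_0,\ldots,b_n\}$ and so short that $p+[0,b_i]\subset G$. Add the nonnegative function
\[
\min_{0\le i\le n}\max\big\{0,\;\eta+\la b_i,x-c\ra\big\},
\]
which is supported inside the ball when $\eta>0$ is small. A regular subgradient of a minimum is a regular subgradient of each active function. So all new regular subgradients lie in the segments $p+[0,b_i]$. The new function has gradient $p'$ on a smaller ball, and the step can be repeated along any polygonal path in $G$.

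Enumerate as $(U_k,V_k)$ all pairs of open balls with rational centers and radii. We construct piecewise affine functions $\ph_k$, connected open sets $G_k$, and increasing finite unions of segments $S_k\subset G_k$ that contain all regular subgradients of $\ph_k$. Begin with $\ph_0=0$, $G_0=B_1$, $S_0=\{0\}$, and the marked point $x_0=0$.

If $V_k\cap G_{k-1}=\emptyset$, step $k$ changes nothing. Otherwise take a ball in $U_k$ that misses all marked points and on which $\ph_{k-1}$ is affine. Modify $\ph_{k-1}$ there, along a polygonal path in $G_{k-1}$, to obtain $\ph_k\ge\ph_{k-1}$ with $\nabla\ph_k(x_k)\in V_k$ at some $x_k\in U_k$. Mark $x_k$, and add the segments used to $S_{k-1}$ to form $S_k$. Choose an open ball $O_k$ with $\cl O_k\subset(V_k\cap G_{k-1})\setminus S_k$, and put $G_k:=G_{k-1}\setminus\cl O_k$. Since $n\ge2$, such a ball exists and $G_k$ is connected.

The functions $\ph_k$ are $1$-Lipschitz and vanish at $0$, so they increase locally uniformly to a Lipschitz function $\ph$. Put $V:=\cl B_1\setminus\bigcup_kO_k=\bigcap_k\cl G_k$. All $S_k$ lie in $V$, whence $\sub\ph(x)\subset V$ for every $x$. Step $k$ is carried out whenever $V_k$ meets $V$. In that case $\ph\ge\ph_k$ with equality at $x_k$, so $\ph$ has a regular subgradient in $V_k$ at a point of $U_k$. It follows that $\gph\sub\ph=\R^n\times V$.

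Every neighborhood of a point $v\in V$ contains some ball $O_k$. Its boundary sphere lies in $V$, and the vectors pointing to its center are prenormals to $V$. Therefore $N(v;V)=\R^n$, and the normal cone to $\gph\sub\ph$ is $\{0\}\times\R^n$ everywhere. This is the asserted formula. A function convex on a ball has a singleton subdifferential somewhere, whereas $V$ is not a singleton. \h

\end{document}
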